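# Size and Construction of Minimal Quasidifferentials of Piecewise Linear Functions in $\mathbb{R}^3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A,B\subset\mathbb R^3$ be polytopes with at most $a$ and $b$ vertices, where $a,b\ge4$. Grzybowski showed that every minimal pair $(C,D)$ equivalent to $(A,B)$ consists of polytopes, and asked how large these can be and how to construct them. We prove that $C$ has $O(a(a+b))$ vertices, $D$ has $O(b(a+b))$ vertices, and a minimal common anti-summand of $A$ and $B$ has $O((a+b)^2)$ vertices. All three orders are attained. We give a construction that yields all minimal pairs equivalent to $(A,B)$. If $A$ and $B$ have rational vertices, one such pair can be found, and minimality can be decided, in polynomial time.

**Keywords:** *Minimal pairs of compact convex sets, quasidifferentials, polytopes*

**MSC 2020:** Primary 52B10, secondary 49J52, 52B55

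## 1. Introduction

The quasidifferential calculus of Demyanov and Rubinov [5] deals with functions $F$ whose directional derivative has the form
$$F'(x_0;u)=p_A(u)-p_B(u),$$
where $p_A$ and $p_B$ are the support functions of nonempty compact convex sets. We call $(A,B)$ a quasidifferential of $F$ at $x_0$, omitting the customary change of sign of $B$. For piecewise linear $F$, both sets can be taken to be polytopes.

Two pairs $(A,B)$ and $(C,D)$ describe the same derivative exactly when $A+D=B+C$, and they are then called *equivalent*. A pair $(C,D)$ is *minimal* if no other equivalent pair $(C',D')$ satisfies $C'\subset C$ and $D'\subset D$. The sets $B+C$ obtained from the minimal pairs equivalent to $(A,B)$ are the *minimal common anti-summands* (m.c.a.s.) of $A$ and $B$. These are the inclusion-minimal compact convex sets having both $A$ and $B$ as summands.

Minimal pairs always exist [12], and their general theory is presented in [13]. In the plane they are unique up to translation [6, 15], and minimal pairs equivalent to pairs of polygons consist of polygons [9]. A pair of polygons is minimal exactly when it has at most one pair of *equiparallel* edges, that is, parallel edges with a common outer normal (see [2] and [8, Theorem 7.4]). In $\mathbb R^3$ uniqueness fails, and it is noted in [8, Section 7] that no class without uniqueness has had its minimal pairs effectively described. Representations with the fewest linear pieces are studied in [4, 17], but that is a different notion of minimality.

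The closest earlier result is due to Grzybowski [7]: in $\mathbb R^3$, a minimal pair equivalent to a pair of polytopes consists of polytopes. His proof gives neither a bound nor a construction. Questions 2 and 3 of [7] ask how the number of vertices of an m.c.a.s. depends on those of $A$ and $B$, and how to construct one m.c.a.s. or all of them.

We answer the first of these questions up to absolute constants. For polytopes in $\mathbb R^3$ with at most $a\ge4$ and $b\ge4$ vertices, Theorems 1 and 4 show that the largest possible number of vertices of an m.c.a.s. lies between
$$\frac{(a+b)^2}{196}\qquad\text{and}\qquad130(a+b)^2 .$$
This can far exceed the bound $ab$ for $A+B$. The same theorems give the corresponding orders for minimal pairs. They also show that a pair with $O(k)$ vertices may have only minimal representatives with at least $k^2/2$ vertices. Theorem 2 is the version for quasidifferentials. Theorem 3 answers the second question, with a polynomial-time algorithm for finding one minimal pair when the data are rational. The proofs do not use the theorem of [7].

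Our method borrows from the statics of cable webs. Milton [11] and Bouchitté, Mattei, Milton and Seppecher [3] remove loops from planar webs by modifying an Airy stress function. In [3] it is also shown that cables between the loaded points suffice to carry a load. Propositions 2 and 3 adapt these two ideas to the sphere. The use of edge flips for locally convex functions follows Aichholzer et al. [1]; see also Rote and Schulz [14]. Weights on fans are classical [10], and the polyhedron of decompositions over a fixed fan is due to Brandenburg, Grillo and Hertrich [4]. Here the fan is not given in advance, and the competing pairs consist of arbitrary compact convex sets.

## 2. Main body

We write $H_uP$ for the face of $P$ with outer normal $u$, $P\vee Q$ for the convex hull of $P\cup Q$, and $\nu(P)$ for the number of vertices of a polytope $P$. Except for $F$ in Theorem 2, functions on $\mathbb R^3$ are continuous and positively homogeneous. A subset of the unit sphere $S^2$ is identified with the set of positive multiples of its points. Arcs are arcs of great circles, and a triangulation is a complete simplicial fan. "Piecewise linear", abbreviated p.l., allows only finitely many pieces.

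A continuous function on an open set that is locally convex outside finitely many rays is locally convex throughout. Indeed, every segment is a limit of segments that miss these rays. We use this fact without further comment.

Let $g$ be p.l. For all but finitely many $u\in S^2$ we have, near $u$,
$$g=\ell+\tfrac12\,w\,|\langle d,\cdot\rangle|,$$
where $\ell$ is linear and $d$ is a unit vector orthogonal to $u$. The number $w=w_g(u)$ is the *weight* of $g$ at $u$. It is a step function on finitely many arcs and vanishes elsewhere. Weights will be compared up to finite sets. They depend linearly on $g$, and $g$ is convex if and only if $w_g\ge0$. If $H_uP$ is an edge of a polytope $P$, its length is the weight of $p_P$ at $u$.

From now on $a,b\ge4$ are integers and $N=2(a+b)$. We fix a p.l. function $f$ and a set $V_0\subset S^2$ of at most $N$ points, containing $\pm e_1,\pm e_2,\pm e_3$, with the following properties.

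**(a)** Near each $u\notin V_0$ we have $f=\ell+|\langle d,\cdot\rangle|-|\langle d',\cdot\rangle|$, where $\ell$ is linear and $d,d'$ are orthogonal to $u$, possibly zero.

**(b)** The function $\alpha=\max(w_f,0)$ is carried by at most $3a-6$ great circles, and $\max(-w_f,0)$ by at most $3b-6$ great circles.

The main case is $f=p_A-p_B$ for polytopes with $\nu(A)\le a$ and $\nu(B)\le b$. There $V_0$ consists of the points $\pm e_i$ and the outer normals of the two-dimensional faces of $A$ and $B$, so that $|V_0|\le6+(2a-4)+(2b-4)$. The circles in (b) are those orthogonal to the edges of $A$ and $B$.

**Definition 1.**

(i) A function $g$ is *admissible* if $g$ and $g-f$ are convex.

(ii) The *excess* of a p.l. admissible function $g$ is
$$\sigma_g=w_g-\alpha=\min(w_g,w_{g-f})\ge0 .$$
Its *web* $\Gamma_g$ is the closure of the union of the arcs on which $\sigma_g>0$. Its *regions* are the components of $S^2\setminus\Gamma_g$.

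(iii) A region *surrounds* $u\in S^2$ if it contains an open circular sector with apex $u$ and angle greater than $\pi$. It is *anchored* if it surrounds a point of $V_0$.

The formulas $g=p_C$ and $g-f=p_D$ identify admissible functions with the pairs $(C,D)$ representing $f$. Minimal pairs correspond to pointwise minimal admissible functions. A p.l. function $g$ is admissible exactly when $w_g\ge\alpha$.

A region surrounds each of its own points, and no point is surrounded by two regions. Hence at most $N$ regions are anchored.

In (a) we may cancel parallel terms, so that $d,d'$ are linearly independent or one of them is zero. Then $\alpha$ is the weight of $|\langle d,\cdot\rangle|$ near $u$.

**Definition 2.** A *potential* on an open set $U\subset S^2\setminus V_0$ is a locally p.l. function $q$ on $U$ with $w_q=\alpha$.

Potentials exist locally, and two potentials on a connected set differ by a linear function. By continuation, every simply connected open subset of $S^2\setminus V_0$ carries a potential.

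**Proposition 1.** *Let $g$ and $g'$ be admissible, with $g$ p.l.*

(i) *If $q$ is a potential on $U$, then $g'-q$ is locally convex on $U$.*

(ii) *The function $g'-g$ is locally convex outside $\Gamma_g$.*

(iii) *No point of $\Gamma_g\setminus V_0$ is surrounded by a region of $g$.*

**Proof.** (i) Near all but finitely many points, either $\alpha=0$ or $\alpha=w_f$. There $g'-q$ differs by a linear function from $g'$ or from $g'-f$.

(ii) Near all but finitely many points outside $\Gamma_g$, one of $g$ and $g-f$ is linear. Now use $g'-g=(g'-f)-(g-f)$.

(iii) Let $q$ be a potential near a surrounded point $u\notin V_0$. Then $g-q$ is convex near $u$, has weight $\sigma_g$, and is linear on a sector of angle greater than $\pi$. It is therefore linear on the convex hull of that sector, which is a neighborhood of $u$. Hence $u\notin\Gamma_g$. ∎

The next proposition replaces an arbitrary admissible function by a piecewise linear one.

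**Proposition 2.** *Let $g$ be admissible and let $V\supset V_0$ be a finite subset of $S^2$. There is a p.l. admissible function $\hat g$ such that $\hat g=g$ on $V$ and $\Gamma_{\hat g}$ lies in the edges of a triangulation with vertex set $V$.*

**Proof.** Triangulations with vertex set $V$ exist: start with the octants and insert the remaining points one at a time. Let $\mathcal T$ be one of them.

For a triangle $T$ of $\mathcal T$, take a potential $q$ on its interior. It has finitely many linear pieces and extends continuously to $T$. Define $g_{\mathcal T}=q+\ell_T$ on $T$, where $\ell_T$ is the linear function that agrees with $g-q$ at the three vertices. The result does not depend on the choice of $q$.

Consider adjacent triangles $T=uvs$ and $T'=uvt$. The union $U$ of their interiors and the open arc $uv$ is simply connected and misses $V$. So we may use a single potential $q$ for both triangles. Put $\gamma=g-q$. By Proposition 1, $\gamma$ is locally convex on $U$ and convex on each of $T$ and $T'$.

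Since $\ell_T$ and $\ell_{T'}$ agree at $u$ and $v$, the function $g_{\mathcal T}$ is continuous. Write
$$s+\kappa t=\lambda u+\mu v,\qquad\kappa>0 .$$
The function $w_{g_{\mathcal T}}-\alpha$ vanishes inside the triangles. On the edge $uv$ it has the sign of
$$\delta=\kappa\big(\ell_{T'}(t)-\ell_T(t)\big)=\gamma(s)+\kappa\gamma(t)-\lambda\gamma(u)-\mu\gamma(v).$$

Now choose $\mathcal T$, among the finitely many possibilities, so that $\int_{S^2}g_{\mathcal T}$ is least. It suffices to show that $\delta\ge0$ for every edge.

Suppose first that $\lambda,\mu>0$. Then $T\cup T'$ is a convex quadrilateral whose diagonals meet at $x=s+\kappa t$. Replace the edge $uv$ by $st$. The resulting change in $g_{\mathcal T}$ is linear on each of the four triangles with apex $x$. It vanishes at $u,v,s,t$ and outside the quadrilateral, and it equals $\delta$ at $x$. The choice of $\mathcal T$ gives $\delta\ge0$.

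Otherwise we may assume by symmetry that $\lambda\le0$. At each point of the open arc $uv$, the function $\gamma$ has a local supporting linear function. By convexity on $T$ and $T'$, this linear function is at most $\gamma$ on all of $T\cup T'$. These linear functions have bounded norms, because $\gamma$ is Lipschitz on each triangle. Letting the point tend to $v$, we obtain a linear $\ell\le\gamma$ on $T\cup T'$ with $\ell(v)=\gamma(v)$. Then
$$\delta\ge\ell(s+\kappa t-\lambda u-\mu v)=0 .$$
Thus $\hat g=g_{\mathcal T}$ has the required properties. ∎

We now show that a region which is not anchored can be removed.

**Proposition 3.** *Let $g=p_C$ be p.l. and admissible, and let $g-f=p_D$. If some region of $g$ is not anchored, there is a p.l. admissible function $\tilde g\le g$ with fewer regions than $g$. If the vertices of $C$ and $D$ lie in a lattice, then the vertices of the pair corresponding to $\tilde g$ lie in the same lattice.*

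**Proof.** Let $\Omega$ be a region that is not anchored. By Proposition 1(iii), it surrounds no point of $\Gamma_g$. We first show that $\Omega$ is convex.

Let $x,y,z$ be linearly independent, with $[x,y]\cup[y,z]\subset\Omega$. Suppose that the plane triangle $x\vee y\vee z$ meets $\Gamma_g$. Among the points of intersection farthest from the line $xz$, choose an extreme one, $u$. The part of the triangle strictly farther from that line than $u$ lies in $\Omega$. So does a short open segment starting at $u$ and parallel to the line. Since $\Gamma_g$ is a finite union of closed arcs, $\Omega$ surrounds $u$, a contradiction. Hence $[x,z]\subset\Omega$.

Any two linearly independent points of $\Omega$ are joined by a polygonal path in $\Omega$ in general position. Shortening this path repeatedly shows that the segment between them lies in $\Omega$. Thus $\overline\Omega$ is a convex polyhedral cone, and its nonzero interior points belong to $\Omega$. Since $\Omega$ misses $V_0$, we can write
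$$\Omega=\{\ell_1>0,\dots,\ell_m>0\},$$
where $m\ge1$, the linear functions $\ell_i$ have norm one, and no inequality is redundant.

The side $F_i=\overline\Omega\cap\{\ell_i=0\}$ lies in $\Gamma_g$. Let $c_i>0$ be the least value that $\sigma_g$ takes on a subarc of $F_i$. Put
$$\varphi=\max\big(0,\min_i c_i\ell_i\big),\qquad\tilde g=g-\varphi .$$
The weight of $\varphi$ equals $c_i$ on $F_i$, is nonpositive in $\Omega$, and vanishes elsewhere. Hence $\tilde g$ is admissible, and $\tilde g\le g$.

The web of $\tilde g$ misses every old region other than $\Omega$. It also misses the open convex sets
$$\Omega_i=\{u\in\Omega: c_i\ell_i(u)<c_j\ell_j(u)\text{ for all }j\ne i\}.$$
The new excess vanishes on a subarc of $F_i$. Through this subarc, $\Omega_i$ is joined to an old region other than $\Omega$. The sets $\Omega_i$ and the old regions other than $\Omega$ have dense union. So every new region contains an old region other than $\Omega$, and the number of regions has decreased.

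Finally, $\sigma_g=\min(w_{p_C},w_{p_D})$, so the gradient of $c_i\ell_i$ is an edge vector of $C$ or of $D$. The gradients of $g-\varphi$ and $g-f-\varphi$ therefore stay in the lattice. ∎

By Proposition 1(iii), a point of $\Gamma_g\setminus V_0$ either lies on at least three arcs issuing from it, or has a neighborhood in which the web is a single straight arc. We regard $\Gamma_g$ as a graph whose vertices are the points of the first kind and the points of $\Gamma_g\cap V_0$. A component without vertices is a great circle. There is at most one such component, and we give it one vertex.

**Proposition 4.** *Let $g=p_C$ be p.l. and admissible, let $g-f=p_D$, and suppose that $g$ has at most $R$ regions, where $R\ge N$. Then $\Gamma_g$ has at most $5R$ edges and at most $3R$ vertices outside $V_0$. Moreover,*
$$\nu(C)\le60aR,\qquad\nu(D)\le60bR .$$

**Proof.** Suppose that the web is nonempty and has $E$ edges. Let $n_0\le N+1$ count its vertices in $V_0$ together with the possible added vertex, and let $n_1$ count the other vertices. Counting degrees and using Euler's formula, we get
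$$n_0+3n_1\le2E,\qquad E\le n_0+n_1+R-2 .$$
Hence $n_1\le n_0+2R-4\le3R-3$ and $E\le5R-4$. This proves the first assertion, which is trivial for an empty web.

Let $H_uC$ be two-dimensional, and suppose that $u$ is neither in $V_0$ nor a vertex of the web. Near $u$, each of $\alpha$ and $\sigma_g$ is carried by one great circle, while their sum $w_g$ is not. So $u$ is a crossing of an edge of the web with one of the $3a-6$ circles in (b). Two distinct great circles meet twice, so the number of such faces of $C$ is at most
$$N+3R+2\cdot5R(3a-6)\le30aR .$$
A three-dimensional polytope has fewer than twice as many vertices as facets, which gives the bound for $\nu(C)$. If $C$ is flat, it has at most two edges orthogonal to each great circle carrying $w_g$, and so $\nu(C)\le2(5R+3a)$. The argument for $D$ is symmetric. ∎

The following proposition is our tool for proving minimality.

**Proposition 5.** *Let $g'\le g$ be admissible functions, with $g$ p.l. If a region $\Omega$ of $g$ surrounds a point $u$ with $g'(u)=g(u)$, then $g'=g$ on $\overline\Omega$.*

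**Proof.** By Proposition 1(ii), the nonnegative function $\varphi=g-g'$ is locally concave on $\Omega$. Take a short segment with midpoint $u$, perpendicular to the bisector of the sector at $u$. Its endpoints lie in $\Omega$, and it is a limit of segments contained in $\Omega$. So $\varphi$ is concave on it and vanishes at its endpoints.

The zero set of a nonnegative locally concave function is both open and closed. Hence $\varphi=0$ on $\Omega$, and by continuity on $\overline\Omega$. ∎

**Proposition 6.** *Every pointwise minimal admissible function is p.l., and all its regions are anchored. In particular, it has at most $N$ regions.*

**Proof.** Let $g$ be such a function. Choose finite sets $V_0\subset V_1\subset\cdots$ with dense union in $S^2$. Apply Proposition 2 to $g$ and $V_k$, and then apply Proposition 3 as long as possible. This gives a p.l. admissible function $p_{C_k}$ with at most $N$ regions and with $p_{C_k}\le g$ on $V_k$.

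By Proposition 4, $\nu(C_k)\le60aN$. The polytopes $C_k$ lie in a fixed box, because $\pm e_i\in V_0$. So a subsequence converges to a polytope $C'$. The function $p_{C'}$ is admissible and satisfies $p_{C'}\le g$ on a dense set, hence everywhere. By minimality, $g=p_{C'}$. Proposition 3 now shows that every region of $g$ is anchored. ∎

We can now prove the main estimates.

**Theorem 1.** *Let $A,B\subset\mathbb R^3$ be polytopes with at most $a$ and $b$ vertices, where $a,b\ge4$. Every minimal pair $(C,D)$ of compact convex sets equivalent to $(A,B)$ consists of polytopes, and*
$$\nu(C)\le120\,a(a+b),\qquad\nu(D)\le120\,b(a+b).$$
*The equiparallel edges of $C$ and $D$ have at most $10(a+b)$ directions. Every m.c.a.s. of $A$ and $B$ is a polytope with at most $130(a+b)^2$ vertices.*

**Proof.** Take $f=p_A-p_B$ and $g=p_C$. The bounds on $\nu(C)$ and $\nu(D)$ follow from Propositions 6 and 4 with $R=N$. Equiparallel edges produce positive excess along an arc of the great circle orthogonal to them. So they have at most $5N$ directions.

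Every m.c.a.s. has the form $K=B+C$ for such a pair, and its weight is $w_{p_B}+\alpha+\sigma_g$. Three families carry this weight: the circles orthogonal to edges of $A$, those orthogonal to edges of $B$, and the edges of the web. As in Proposition 4, a facet normal of $K$ lies in $V_0$, is a vertex of the web, or is a crossing of members of two different families. The number of facets is therefore at most
$$4N+10N(3a+3b-12)+2(3a-6)(3b-6)\le65(a+b)^2 .$$
This gives the bound when $\dim K=3$. If $K$ is flat, then $\nu(K)\le2(5N+3a+3b)$, which is smaller. ∎

**Theorem 2.** *Let $F:\mathbb R^3\to\mathbb R$ be piecewise linear. Suppose that $F'(x_0;\cdot)$ is linear on each cone of a complete simplicial fan with $m$ rays. Then every minimal quasidifferential of $F$ at $x_0$ consists of two polytopes, each with at most $240m^2$ vertices.*

**Proof.** The fan is a triangulation of $S^2$ with $m\ge4$ vertices and $3m-6$ edges. Conditions (a) and (b) hold for $f=F'(x_0;\cdot)$ with $a=b=m$, if $V_0$ consists of these vertices and the points $\pm e_i$. Apply Propositions 6 and 4. ∎

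We turn to the construction of minimal pairs, again with $f=p_A-p_B$. Let $V\supset V_0$ be finite. Divide $S^2$ into cells by the circles in (b) and by all great circles through two linearly independent points of $V$. Let $\mathcal D_V$ be the set of admissible functions that are linear on every cell.

The set $\mathcal D_V$ is a polyhedron (compare [4]). Its coordinates are the gradients on the cells. For each pair of adjacent cells there are linear equations expressing continuity, and two linear inequalities expressing convexity of $g$ and $g-f$. The numbers of variables and constraints are polynomial in $|V|+N$.

Let $\Pi_V\subset\mathbb R^V$ be the image of $\mathcal D_V$ under restriction to $V$. By Proposition 2,
$$\Pi_V=\{g|_V: g\text{ is admissible}\}.\tag{1}$$

**Construction.**

1. Choose a finite set $V\supset V_0$ and a function $g\in\mathcal D_V$ such that $g|_V$ is a coordinatewise minimal point of the polyhedron $\Pi_V$.
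2. While some region is not anchored, replace the current function by the one constructed in Proposition 3.
3. Return the pair $(C,D)$ corresponding to the final function.

**Theorem 3.** *Let $A,B\subset\mathbb R^3$ be polytopes with at most $a$ and $b$ vertices, where $a,b\ge4$.*

(i) *Every run of the construction returns a minimal pair equivalent to $(A,B)$. Every such minimal pair is returned by some run with $|V|\le68(a+b)$.*

(ii) *Suppose that $A$ and $B$ are given by lists of rational vertices. In time polynomial in the binary length of the input, one can compute an equivalent minimal pair $(C,D)$ with rational vertices, $C\subset A$ and $D\subset B$. Consequently, in polynomial time one can also compute an m.c.a.s. of $A$ and $B$ and decide whether $(A,B)$ is minimal.*

**Proof.** (i) Step 2 terminates, since the number of regions decreases. Let $g^*\le g$ be the final function, and let $g'\le g^*$ be admissible. By (1) and the choice of $g$, the three functions agree on $V$, and in particular on $V_0$. All regions of $g^*$ are anchored, so Proposition 5 gives $g'=g^*$. Thus $g^*$ is minimal.

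Conversely, let $g$ be a minimal admissible function. Let $V$ consist of $V_0$, the vertices of $\Gamma_g$, and the points where edges of $\Gamma_g$ meet coordinate circles not containing them. By Propositions 6 and 4,
$$|V|\le N+3N+6\cdot5N=68(a+b).$$
Under central projection, each octant is a plane triangle, and its part of the web is a straight-line graph with vertices in $V$. Such a graph extends to a triangulation without new vertices. So there is a triangulation of $S^2$ with vertex set $V$ whose edges cover $\Gamma_g$.

Let $g'$ be admissible with $g'\le g$ on $V$. By Proposition 1(ii), $g'-g$ is convex on each triangle. Hence $g'\le g$ everywhere, and so $g'=g$. This shows that $g|_V$ is a minimal point of $\Pi_V$, and that $g$ is the only admissible function with these values. By (1), $g\in\mathcal D_V$. We may therefore choose $g$ in Step 1, and by Proposition 6, Step 2 leaves it unchanged.

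(ii) We represent directions by rational vectors instead of unit vectors. Let $V$ consist of $V_0$ and the facet normals of $A+[-1,1]^3$. The function $p_A$ is linear on each normal cone of this sum, and these cones are generated by points of $V$. Hence a sublinear function that is at most $p_A$ on $V$ is at most $p_A$ everywhere.

Consider the linear program
$$\text{minimize }\sum_{v\in V}g(v)\quad\text{subject to }\ g\in\mathcal D_V,\quad g\le p_A\text{ on }V .$$
It is feasible by (1). Its feasible set is bounded, because all gradients of a feasible $g$ lie in $A$. The program is rational and of polynomial size, so an optimal solution of polynomial binary length can be found in polynomial time [16]. Its restriction to $V$ is a minimal point of $\Pi_V$, which completes Step 1.

At this stage there are at most as many regions as cells. So Step 2 has polynomially many iterations, and by Proposition 4 every intermediate polytope has polynomially many vertices.

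Let $M$ be the least common denominator of the coordinates of the vertices of the pair obtained in Step 1. It has polynomial binary length. By Proposition 3, all later vertices lie in $M^{-1}\mathbb Z^3$, and they also lie in $A$ or $B$. Their binary lengths therefore remain polynomially bounded. Each iteration consists of overlaying polyhedral fans in $\mathbb R^3$, finding the regions, and subtracting $\varphi$, and so takes polynomial time.

The output satisfies $C\subset A$ and $D\subset B$. The set $B+C$ is an m.c.a.s., and $(A,B)$ is minimal exactly when $C=A$. ∎

Two examples show that the quadratic bounds are needed. In both of them we write $u=(x,y,z)$.

**Example 1.** Let $k\ge2$ and $m\ge0$. In the plane put
$$q_j=(j(k-j),\,j),\qquad Q=q_0\vee\dots\vee q_k,\qquad J=q_0\vee q_k,$$
$$\Delta=J\vee\{(-1,k/2)\},\qquad Q'=Q\cup\Delta .$$
The set $Q'$ is convex. Comparing support functions on $x\ge0$ and on $x\le0$ gives $Q'+J=Q+\Delta$. For a plane set $X$ let $X_\pm=\{(s,t,\pm t):(s,t)\in X\}$. Define
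$$I=[-ke_3,ke_3],\qquad P=\operatorname{conv}\{(-i^2,0,i):0\le i\le m\},$$
$$D_0=Q_+\vee Q_-,\qquad A_0=\operatorname{conv}\{(j(k-j),\,j,\,\pm(k-j)):0\le j\le k\}.$$
The support functions of $D_0$ and $A_0$ are $p_Q(x,y+|z|)$ and $p_Q(x,y-|z|)+k|z|$. Hence $A_0+D_0=Q_++Q_-+I$. It follows that the polytopes
$$A=A_0+\Delta_+,\qquad B=I+J_++P,\qquad C=Q'_++Q_-,\qquad D=D_0+P$$
satisfy $A+D=B+C$. Clearly $\nu(A)\le6k+3$ and $\nu(B)\le4(m+1)$.

We claim that $(C,D)$ is minimal. Let $g=p_C$, and let $\Omega_j$ be the set of $u$ for which $q_j$ is the only point of $Q$ attaining $p_Q(x,y+|z|)$. Each $\Omega_j$ is open and connected. In $\Omega_j$ the weight of $p_D$ comes only from edges whose direction has second coordinate zero, and $C$ has no such edge. So $\Omega_j$ lies in a region of $g$.

The function $g$ is linear near $(-1,-1,1)$, which is a common boundary point of $\Omega_0$ and $\Omega_k$. Thus $\Omega_0$ and $\Omega_k$ lie in the same region.

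Let $g'\le g$ be admissible and put $\varphi=g-g'$. The line $\{(0,1,t):t\in\mathbb R\}$ lies in $\Omega_k$. On this line $\varphi$ is concave and nonnegative, hence constant. Dividing by $t\to\infty$ gives $\varphi(e_3)=0$. Since $e_3\in\Omega_k$, Proposition 5 shows that $\varphi=0$ on $\Omega_k$ and on $\Omega_0$.

Put $y_j=2j+1-k$ for $0\le j<k$, and $y_{-1}=-\infty$, $y_k=\infty$. In the plane $x=1$, the set $\Omega_j$ is given by
$$y_{j-1}<y+|z|<y_j .$$
For $0\le j<k$, the point $(1,y_j,0)$ lies in $\overline{\Omega_j}$ and is surrounded by the region containing $\Omega_{j+1}$. By Proposition 5 and induction, $\varphi$ vanishes on every $\Omega_j$. Their union is dense, so $g'=g$, which proves the claim.

In the plane $x=1$ we have $p_C=p_Q(1,y+z)+p_Q(1,y-z)$. For $z>0$ we also have $p_D=p_Q(1,y+z)+\max_i(iz-i^2)$. Counting the affine pieces of these functions gives
$$\nu(C)\ge(k+1)^2,\qquad\nu(D)\ge(k+1)(m+1).\tag{2}$$
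For $m=0$ the set $B$ is a parallelogram, and yet $\nu(C)$ grows quadratically in $k$.

**Example 2.** Let $k\ge3$. Let $Q$ be a regular $4k$-gon inscribed in the unit circle of the plane $z=0$, and put $S=[-2,2]^2\times\{0\}$ and $I=[-e_3,e_3]$. With $\rho=\sqrt{x^2+y^2}$ we have
$$\rho/\sqrt2\le p_Q\le\rho,\qquad2\rho\le p_S\le4p_Q .$$
For $j=1,2$ define
$$C_j=Q\vee jI,\qquad A_j=S\vee(Q+6I)\vee(6+j)I .$$
Then
$$p_{A_j}=p_{C_j}+\max(p_S-p_Q,\,6|z|).\tag{3}$$
Indeed, the right side is the maximum of $p_{A_j}$ and $p_S-p_Q+j|z|$. The latter is at most $p_S$ if $j|z|\le p_Q$. Otherwise it is at most $(6+j)|z|$, because $p_S-p_Q\le3p_Q$.

In the band $W=\{6|z|<\rho\}$ we have $p_{A_j}=p_S$ and $p_{C_j}=p_Q$. Choose $k$-gons $P_1,P_2$ in the plane $y=0$ such that no edge of one is parallel to an edge of the other. Take their edges so nearly vertical that their normal arcs lie in $W$. These arcs are semicircles from $e_2$ to $-e_2$. Put
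$$A=A_1+P_1,\qquad B=A_2+P_2,\qquad C=C_1+P_1,\qquad D=C_2+P_2 .$$
By (3), the pairs $(A,B)$ and $(C,D)$ are equivalent.

The normal arcs of $C_j$ lie either on the curves $j|z|=p_Q$, which miss $W$, or on the $4k$ vertical half-planes normal to the edges of $Q$. Only arcs of the second kind can carry excess of $g=p_C$. Thus $\Gamma_g$ lies in finitely many planes containing $e_3$, and in the set $\{2|z|\le p_Q\}$. In particular, $e_3\notin\Gamma_g$.

Let $g'$ be admissible, and let the linear function $\ell$ support $g'-g$ locally at $e_3$. For $u$ outside those planes, the segment $[e_3,u]$ misses $\Gamma_g$. Proposition 1(ii) gives $g'(u)-g(u)\ge\ell(u)$, and so $g'\ge g+\ell$ everywhere. Hence the minimal pairs equivalent to $(A,B)$ are exactly the pairs $(C+t,D+t)$, $t\in\mathbb R^3$.

Each open normal semicircle of $P_j$ crosses at least $2k-1$ normal arcs of $C_j$. So $C$ and $D$ each have at least $k(2k-1)$ facets, and therefore at least $k^2/2$ vertices.

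On the other hand, $A_j$ has at most $8k+6$ vertices and at most $16k+8$ facets. Each open normal semicircle of $P_j$ crosses the normal arcs of $A_j$ just once, in the plane $y=0$. Allowing also for the normals $\pm e_2$, we see that $A$ and $B$ have at most $17k+10$ facets. Hence each has at most $34k+16\le40k$ vertices.

**Theorem 4.** (i) *For all $a,b\ge4$ there are polytopes $A,B\subset\mathbb R^3$ with at most $a$ and $b$ vertices, and an equivalent minimal pair $(C,D)$, such that*
$$\nu(C)\ge\frac{a(a+b)}{98},\qquad\nu(D)\ge\frac{b(a+b)}{98},\qquad\nu(B+C)\ge\frac{(a+b)^2}{196}.$$

(ii) *For every $k\ge3$ there are polytopes $A,B\subset\mathbb R^3$ with at most $40k$ vertices each such that both members of every equivalent minimal pair have at least $k^2/2$ vertices.*

**Proof.** Part (ii) is Example 2. In (i) we may assume by symmetry that $a\ge b$.

If $a\ge15$, use Example 1 with $k=\lfloor(a-3)/6\rfloor$ and $m+1=\lfloor b/4\rfloor$. Then $k+1\ge a/7$ and $m+1\ge b/7$. The three inequalities follow from (2) and $\nu(B+C)\ge\nu(C)$.

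If $a\le14$, take polytopes $A,B$ with exactly $a$ and $b$ vertices such that no edge of $A$ is parallel to an edge of $B$. The web of $p_A$ is empty. So for admissible $g'\le p_A$, the function $p_A-g'$ is concave and nonnegative on $\mathbb R^3$, hence zero. Thus $(C,D)=(A,B)$ is minimal, and it satisfies the inequalities because $a+b\le28$. ∎

**Open questions.** Our results leave the following problems.

1. Theorems 1 and 4 determine the extremal numbers of vertices only up to constant factors. What are the best constants?

2. By Theorem 4(ii), writing down a minimal pair can require quadratic time. Is there an algorithm whose number of arithmetic operations is close to quadratic?

3. Our argument needs dimension three twice: the exceptional set $V_0$ is finite, and the web is a planar graph. It does not decide the question of Pallaschke and Urbański [13] for $n\ge4$: is every pair of polytopes in $\mathbb R^n$ equivalent to at least one minimal pair of polytopes?
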